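# A short proof of the oracle properties of the group exponential penalized estimator in multivariate linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sekino, Oda and Wakaki proved that least squares estimation with the group exponential (GEXP) penalty has the oracle properties in multivariate linear regression when the numbers of response and explanatory variables may diverge. We give a short, self-contained proof under the same conditions. We minimize the objective function over the matrices whose true rows stay away from the origin, and one comparison with the true coefficient matrix gives the convergence rate. One identity for the gradient at the minimizer then gives both selection consistency and the reduction of asymptotic normality to that of least squares. We also prove their theorem on the EGCV criterion from a single inequality that covers all incorrect models. This merges the two cases of that theorem and weakens the conditions of both.

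**Keywords:** Multivariate linear regression; Group exponential penalty; Oracle properties; Variable selection; EGCV criterion

## 1 Introduction

Consider $n$ observations of $p$ response variables and $k$ non-random explanatory variables, collected in an $n\times p$ matrix $Y$ and an $n\times k$ matrix $X$. The multivariate linear regression model is

$$Y=X\Theta^*+\mathcal E\Sigma^{1/2}.\tag{1}$$

Here $\Theta^*$ is $k\times p$, $\Sigma$ is positive definite, and the rows $\varepsilon_1,\dots,\varepsilon_n$ of $\mathcal E$ are independent copies of a vector $\varepsilon$ with mean $0_p$ and covariance matrix $I_p$. An estimator has the oracle properties of Fan and Li [4] if it identifies the non-zero rows of $\Theta^*$ with probability tending to one and has the same limiting distribution as least squares on those rows.

Sekino, Oda and Wakaki [14] established these properties for the GEXP penalty, a group version of the exponential penalty of [15]. Their proof follows the line of [3, 4, 6]. It bounds the objective function on a sphere about $\Theta^*$, proves a sparsity lemma by a second expansion throughout the enclosed ball, and then analyzes the estimating equation. Another established method constructs a solution on the true model and verifies further optimality conditions to show that it is a local minimizer in the whole space [5, 11, 12].

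Shorter arguments are available for SCAD and MCP [7, 8, 16]. They use the fact that these penalties are eventually constant, sometimes together with convexity of the objective function. Neither is available here: the GEXP penalty is strictly increasing, and the conditions of [14] allow its curvature at the origin to diverge.

This paper makes two contributions.

- We prove the oracle properties, Theorems 1–3 of [14], with no additional assumption and no auxiliary lemma. The objective function is compared at two points and differentiated at one. There is no sphere argument, no sparsity lemma, and no sufficient condition for optimality to verify. Beyond Markov's inequality and Slutsky's lemma, the only probabilistic tools are the Cramér–Wold device and Lyapunov's central limit theorem.
- We prove Theorem 4 of [14], on tuning parameter selection, without separating underfitted from overfitted models or one moment assumption from another. The resulting statement is stronger than the original.

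The simplification comes from the choice of the set over which we minimize and from the way standard devices are combined. Comparing a minimizer with the true parameter is the "basic inequality" of lasso theory [1]. Other side constraints have been used with concave penalties in [2, 11]. The idea that sparsity follows when the slope of the penalty exceeds the gradient of the loss is due to [4]. The necessary conditions for a local minimum that we use appear in [5], and comparison with the oracle least squares estimator is developed in [17]. In Theorem 4, the trade-off between error moments and the weight of the criterion is of the kind found in [9] for a single response.

Section 2 defines the estimator, and section 3 states the results. The oracle properties are proved in Appendices 1–3 and the result on tuning parameters in Appendix 4.

## 2 Estimation with the GEXP penalty

For tuning parameters $\lambda\ge0$ and $a>0$, write the GEXP penalty and its derivative as

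$$\phi(t)=\lambda(1-e^{-t/a}),\qquad \psi(t)=\frac{\lambda}{a}e^{-t/a}\qquad(t\ge0).$$

A GEXP estimator $\hat\Theta$ is a local minimizer of

$$Q_n(\Theta)=\frac1{2n}\|Y-X\Theta\|^2+\sum_{j=1}^k\phi(\|\theta_j\|),\tag{2}$$

where $\|\cdot\|$ is the Frobenius norm. The rows of a $k\times p$ matrix are denoted by the corresponding lower-case letter, as $\theta_j$ for $\Theta$, and are treated as column vectors. Put

$$\operatorname{supp}(\Theta)=\{j:\theta_j\ne0_p\},\qquad A=\operatorname{supp}(\Theta^*),\qquad \hat A=\operatorname{supp}(\hat\Theta),$$

$$k_0=\#(A)\ge1,\qquad \rho=\min_{j\in A}\|\theta_j^*\|,\qquad \beta_n=\sqrt{pk/n}.$$

The matrix $X_A$ consists of the columns of $X$ indexed by $A$, and $x_{i,A}$ is its $i$-th row. For a $k\times p$ matrix, the subscript $A$ selects rows. We also write

$$S=n^{-1}X'X,\qquad S_A=n^{-1}X_A'X_A,\qquad W=n^{-1}X'\mathcal E\Sigma^{1/2}.$$

The oracle least squares estimator $\Theta^o$ has $\Theta^o_A=(X_A'X_A)^{-1}X_A'Y$ and all other rows zero. The dimensions, the model and the tuning parameters may depend on $n$.

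## 3 Theoretical properties of the GEXP estimator

### 3.1 Oracle properties

The conditions below are those of [14], with the same labels, expressed through $\beta_n$ and $\psi$.

- (A) $n\to\infty$, $p/n\to\tau\in[0,\infty]$, $k/n\to\nu\in[0,1]$.
- (B) $\rho/\beta_n\to\infty$.
- (C) $k_0\psi(c\rho)=o(\beta_n)$ for some constant $c\in(0,1)$.
- (D) $C_1<\lambda_{\min}(S)\le\lambda_{\max}(S)<C_2$ for some constants $C_1,C_2>0$.
- (E) $\operatorname{tr}(\Sigma)=O(p)$ and $\liminf_{n\to\infty}\lambda_{\min}(\Sigma)>0$.

The quantity $\beta_n$ is the order of the noise $W$. Thus (B) says that the true rows are larger than the noise, and (C) says that the slope of the penalty near these rows is smaller than the noise. The bounds in (D) also hold for the principal submatrix $S_A$. The first result gives the convergence rate (see Appendix 1).

**Theorem 1.** *Under (A)–(E), $Q_n$ has a local minimizer $\hat\Theta$ such that*

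$$\|\hat\Theta-\Theta^*\|=O_p(\beta_n).\tag{3}$$

The next two conditions make the penalty steep at $0$ and nearly flat at $\rho$.

- (F) $\beta_n/a=O(1)$ and $\psi(0)/\beta_n\to\infty$.
- (G) $\sqrt{nk_0}\,\psi(\rho)\to0$.

They give selection consistency and closeness to the oracle estimator (see Appendix 2).

**Theorem 2.** *Under (A)–(F), every local minimizer satisfying (3) has $P(\hat A=A)\to1$. If (G) also holds, then*

$$\|X(\hat\Theta-\Theta^o)\|=o_p(1).\tag{4}$$

After (4), the penalty plays no further role. The remaining conditions serve only to give a central limit theorem for $\Theta^o$ (see Appendix 3).

- (H) $\max_{1\le i\le n}\|x_{i,A}\|^2=O(k_0)$.
- (I) $E[\|\varepsilon\|^{2+\delta}]=O(p^{1+\delta/2})$ for some constant $\delta>0$.
- (J) $n^{-1}p^{1+2/\delta}k_0\to0$ for this $\delta$.

**Theorem 3.** *Assume (A)–(J). Fix $q$, and let $B_n$ be non-random $q\times k_0p$ matrices such that $B_nB_n'\to G$, where $G$ is positive definite. Then every local minimizer satisfying (3) has*

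$$\sqrt n\,B_n(S_A\otimes\Sigma^{-1})^{1/2}\operatorname{vec}\{(\hat\Theta_A-\Theta_A^*)'\}\xrightarrow{d}\mathcal N_q(0_q,G).$$

In particular, the estimator of Theorem 1 has both oracle properties under (A)–(J).

### 3.2 Tuning parameter selection

The EGCV criterion [13] with weight $\alpha=\alpha_n>0$ is

$$\mathrm{EGCV}(\Theta)=\frac{\|Y-X\Theta\|^2}{n\{1-\#(\operatorname{supp}\Theta)/n\}^{\alpha}}.$$

We use conditions (A′) and (B′) of [14], which imply (A) and (B), and one further condition.

- (A′) $n\to\infty$, $p/n\to\tau\in[0,\infty]$, $k/n\to0$.
- (B′) $\liminf_{n\to\infty}p^{-1/2}\rho>0$.
- (K) For some constant $m>2$, $E[\|\Sigma^{1/2}\varepsilon\|^m]=O(p^{m/2})$, $k^{-2/m}\alpha\to\infty$ and $k\alpha/n\to0$.

The following theorem is proved in Appendix 4.

**Theorem 4.** *Assume (A′), (B′), (C)–(G) and (K). Every local minimizer $\hat\Theta$ of $Q_n$ with $P(\hat A=A)\to1$ satisfies*

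$$P\Big(\mathrm{EGCV}(\hat\Theta)<\inf_{\Theta:\ \operatorname{supp}(\Theta)\ne A}\mathrm{EGCV}(\Theta)\Big)\to1.$$

The infimum is over all matrices with an incorrect support, so it covers the incorrect fits from any set of candidate tuning parameters. Both cases of [14, Theorem 4] assume $k\alpha/n\to0$, and both imply (K).

(i) The first case assumes (I), $\lambda_{\max}(\Sigma)=O(1)$ and $p^{-2}k^{-2/(2+\delta)}\alpha\to\infty$. Then (K) holds with $m=2+\delta$, even if the factor $p^{-2}$ is dropped.

(ii) The second case assumes $\alpha/k\to\infty$ and $\limsup\kappa_4/\operatorname{tr}(\Sigma)^2<\infty$, where $\kappa_4=E[\|\Sigma^{1/2}\varepsilon\|^4]-\operatorname{tr}(\Sigma)^2-2\operatorname{tr}(\Sigma^2)$. Since $\operatorname{tr}(\Sigma^2)\le\operatorname{tr}(\Sigma)^2=O(p^2)$, (K) holds with $m=4$, and $\alpha/\sqrt k\to\infty$ already suffices.

## 4 Conclusion

The oracle properties of the GEXP estimator follow from two features of the penalty. Its slope is small on $[c\rho,\infty)$, which gives the convergence rate. Its slope also changes by only a bounded factor over distances of order $\beta_n$. The gradient of the loss is therefore too small to sustain a false row, and it is negligible on the true rows. As in [14], the results concern local minimizers and require $X$ to have full column rank.

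## Appendix 1: Proof of Theorem 1

By (D) and (E), $E[\|W\|^2]=n^{-1}\operatorname{tr}(S)\operatorname{tr}(\Sigma)=O(\beta_n^2)$. Hence

$$\|W\|=O_p(\beta_n).\tag{5}$$

The function $Q_n$ is continuous and, by (D), tends to infinity with $\|\Theta\|$. It therefore has a minimizer $\bar\Theta$ on the closed set

$$\mathcal K=\{\Theta:\ \|\theta_j\|\ge c\rho\ \text{ for all }j\in A\},$$

which contains $\Theta^*$. Ties between minimizers are broken lexicographically, so that the choice is measurable.

Put $D=\bar\Theta-\Theta^*$. For $j\in A$, we use that $\phi$ is Lipschitz on $[c\rho,\infty)$ with constant $\psi(c\rho)$. For $j\notin A$, we use $\phi\ge0=\phi(0)$. This gives

$$\begin{aligned}
0\ge Q_n(\bar\Theta)-Q_n(\Theta^*)&\ge\frac12\operatorname{tr}(D'SD)-\operatorname{tr}(W'D)-\psi(c\rho)\sum_{j\in A}\|d_j\|\\
&\ge\frac{C_1}2\|D\|^2-\big\{\|W\|+\sqrt{k_0}\,\psi(c\rho)\big\}\|D\|.
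\end{aligned}$$

Thus $\|D\|=O_p(\beta_n)$ by (5) and (C).

By (B), the event $\|D\|<(1-c)\rho$ has probability tending to one. On this event $\bar\Theta$ is an interior point of $\mathcal K$, and hence a local minimizer of $Q_n$. Take $\hat\Theta=\bar\Theta$ on this event, and take a global minimizer of $Q_n$ otherwise. $\square$

## Appendix 2: Proof of Theorem 2

Put $D=\hat\Theta-\Theta^*$ and

$$R=n^{-1}X'(Y-X\hat\Theta)=W-SD.\tag{6}$$

By (3), (5) and (D), $\|R\|=O_p(\beta_n)$. By (3) and (F), $\omega=e^{\|D\|/a}=O_p(1)$.

For $j\in\hat A$, the gradient of $Q_n$ in $\theta_j$ exists and vanishes at $\hat\Theta$, so $r_j=\psi(\|\hat\theta_j\|)\hat\theta_j/\|\hat\theta_j\|$. Since $\|\hat\theta_j\|$ and $\|\theta_j^*\|$ differ by at most $\|D\|$,

$$\omega^{-1}\psi(\|\theta_j^*\|)\ \le\ \|r_j\|=\psi(\|\hat\theta_j\|)\ \le\ \omega\,\psi(\|\theta_j^*\|)\qquad(j\in\hat A).\tag{7}$$

If $\hat A\setminus A\neq\emptyset$, the left inequality gives $\psi(0)\le\omega\|R\|$. If $A\setminus\hat A\ne\emptyset$, then $\rho\le\|D\|$. Hence, by (F) and (B),

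$$P(\hat A\ne A)\le P(\omega\|R\|\ge\psi(0))+P(\|D\|\ge\rho)\to0.$$

On the event $\hat A=A$, the normal equations for $\Theta^o$ give $R_A=S_A(\Theta_A^o-\hat\Theta_A)$. The right inequality in (7) then yields

$$\|X(\hat\Theta-\Theta^o)\|^2=n\operatorname{tr}(R_A'S_A^{-1}R_A)\le C_1^{-1}\omega^2\,nk_0\psi(\rho)^2.$$

Under (G), the last expression is $o_p(1)$. $\square$

## Appendix 3: Proof of Theorem 3

The statistic in the theorem is $T(\hat\Theta_A-\Theta_A^*)$, where $T$ is the linear map

$$T(M)=B_n\operatorname{vec}\{\Sigma^{-1/2}M'(X_A'X_A)^{1/2}\}.$$

We have $\|T(M)\|\le\|B_n\|\lambda_{\min}(\Sigma)^{-1/2}\|X_AM\|$ and $\|B_n\|^2\to\operatorname{tr}(G)$. Theorem 2 and (E) therefore give $T(\hat\Theta_A-\Theta_A^o)=o_p(1)$. It remains to treat

$$T(\Theta_A^o-\Theta_A^*)=B_n\operatorname{vec}\Big(\sum_{i=1}^n\varepsilon_ih_i'\Big),\qquad h_i=(X_A'X_A)^{-1/2}x_{i,A}.$$

Here $\sum_ih_ih_i'=I_{k_0}$, and $\max_i\|h_i\|^2=O(k_0/n)$ by (D) and (H).

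Fix a non-zero $b\in\mathbb R^q$, and define the $p\times k_0$ matrix $V$ by $\operatorname{vec}(V)=B_n'b$. Then

$$b'T(\Theta_A^o-\Theta_A^*)=\sum_{i=1}^n(Vh_i)'\varepsilon_i.$$

The summands are independent and centered, with total variance $\sum_i\|Vh_i\|^2=\|V\|^2\to b'Gb>0$. By the Cauchy–Schwarz inequality, (I) and (J),

$$\sum_{i=1}^nE\big[|(Vh_i)'\varepsilon_i|^{2+\delta}\big]\le E[\|\varepsilon\|^{2+\delta}]\,\|V\|^{2+\delta}\max_i\|h_i\|^\delta=O\big((p^{1+2/\delta}k_0/n)^{\delta/2}\big)\to0.$$

Lyapunov's theorem gives the limit $\mathcal N(0,b'Gb)$. The Cramér–Wold device and Slutsky's lemma finish the proof. $\square$

## Appendix 4: Proof of Theorem 4

We use two lemmas. The first is unnecessary for the estimator of Theorem 1. It extends the result to every selection consistent local minimizer.

**Lemma A.1.** *Under (A)–(F), every local minimizer with $P(\hat A=A)\to1$ satisfies (3).*

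*Proof.* Work on the event $\hat A=A$, with $D$ and $R$ as in (6). The equality in (7) holds at any local minimizer. For $j\in A$, the second derivative of $Q_n$ in $\theta_j$ along $\hat\theta_j/\|\hat\theta_j\|$ is $S_{jj}-\psi(\|\hat\theta_j\|)/a$. It is non-negative, so $\|r_j\|\le C_2a$.

Either $\|\hat\theta_j\|\ge c\rho$ or $\|d_j\|>(1-c)\rho$. In both cases,

$$\|r_j\|\le\psi(c\rho)+\eta_n\|d_j\|,\qquad \eta_n=\frac{C_2a}{(1-c)\rho}.$$

By (C) and (F), $e^{-c\rho/a}=\psi(c\rho)/\psi(0)\to0$, so $\eta_n\to0$. Since $S_AD_A=W_A-R_A$ and the other rows of $D$ vanish,

$$(C_1-\eta_n)\|D\|\le\|W\|+\sqrt{k_0}\,\psi(c\rho)=O_p(\beta_n).\qquad\square$$

The second lemma is a form of the Marcinkiewicz–Zygmund inequality. We include the classical symmetrization proof (see [10] for the method).

**Lemma A.2.** *Let $e_1,\dots,e_n$ be independent and identically distributed centered vectors in $\mathbb R^p$. If $m\ge2$ and $\sum_it_i^2=1$, then $E[\|\sum_it_ie_i\|^m]\le K_mE[\|e_1\|^m]$, where $K_m$ depends only on $m$.*

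*Proof.* Let $f_i=e_i-\tilde e_i$, where $(\tilde e_i)$ is an independent copy of $(e_i)$. Let $g_1,\dots,g_n$ be standard normal, independent of each other and of these vectors. The families $(f_i)$ and $(\operatorname{sgn}(g_i)f_i)$ have the same law. Jensen's inequality, applied first to $(\tilde e_i)$ and then to $(|g_i|)$, gives

$$E\Big[\Big\|\sum_it_ie_i\Big\|^m\Big]\le E\Big[\Big\|\sum_it_if_i\Big\|^m\Big]\le E[|g_1|]^{-m}E\Big[\Big\|\sum_it_ig_if_i\Big\|^m\Big].$$

Given $(f_i)$, the coordinates of the last sum are centered normal variables whose variances add up to $\sum_it_i^2\|f_i\|^2$. Apply Minkowski's inequality in $L^{m/2}$ to their squares, and then use convexity. The conditional $m$-th moment of the norm is at most

$$E[|g_1|^m]\Big(\sum_it_i^2\|f_i\|^2\Big)^{m/2}\le E[|g_1|^m]\sum_it_i^2\|f_i\|^m.$$

Finally, $E[\|f_i\|^m]\le2^mE[\|e_1\|^m]$. $\square$

We now prove Theorem 4. Let $P_A$ be the orthogonal projection onto the column space of $X_A$, and put

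$$L(\Theta)=n^{-1}\|Y-X\Theta\|^2,\qquad Z=n^{-1}X'(Y-X\Theta^o)=n^{-1}X'(I_n-P_A)\mathcal E\Sigma^{1/2},$$

$$\zeta=\max_j\|z_j\|,\qquad\mu=\min_{j\in A}\|\theta_j^o\|.$$

Take any $\Theta$ with support $J\ne A$. Let $u=\#(A\setminus J)$ and $v=\#(J\setminus A)$, so that $u+v\ge1$. With $D=\Theta-\Theta^o$,

$$L(\Theta)-L(\Theta^o)\ge\sum_{j=1}^k\big(C_1\|d_j\|^2-2z_j'd_j\big)\ge C_1\mu^2u-\frac{\zeta^2}{C_1}v.\tag{8}$$

Indeed, $Z_A=O$. The $j$-th summand is thus at least $C_1\mu^2$ for $j\in A\setminus J$, at least $-\zeta^2/C_1$ for $j\in J\setminus A$, and non-negative otherwise.

Since $k/n\to0$ and $k\alpha/n\to0$, we have $(1+x)^{\alpha-1}\to1$ uniformly for $|x|\le k/(n-k)$. By the mean value theorem, for all large $n$ and all $J$,

$$\Big(\frac{n-\#(J)}{n-k_0}\Big)^\alpha=\Big(1+\frac{u-v}{n-k_0}\Big)^\alpha\le1+\frac{2\alpha u}n-\frac{\alpha v}{2n}.$$

Combining this with (8), and writing $\hat L=L(\hat\Theta)$, we obtain on the event $\hat A=A$

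$$\begin{aligned}
&\{1-\#(J)/n\}^\alpha\{\mathrm{EGCV}(\Theta)-\mathrm{EGCV}(\hat\Theta)\}\\
&\qquad\ge u\Big(C_1\mu^2-\frac{2\alpha\hat L}n\Big)+v\Big(\frac{\alpha\hat L}{2n}-\frac{\zeta^2}{C_1}\Big)-\{\hat L-L(\Theta^o)\}.
\end{aligned}\tag{9}$$

The right-hand side depends on $\Theta$ only through $u$ and $v$. We compare its other terms with $\gamma_n=\alpha\operatorname{tr}(\Sigma)/n$. By (E), $\operatorname{tr}(\Sigma)/p$ is bounded away from zero and infinity, and by (K), $\alpha\to\infty$. Write $e_i=\Sigma^{1/2}\varepsilon_i$.

(a) On $\hat A=A$, we have $\hat L-L(\Theta^o)=n^{-1}\|X(\hat\Theta-\Theta^o)\|^2$. By Lemma A.1 and (4), this is $o_p(1/n)$, and hence $o_p(\gamma_n)$.

(b) Since $\Theta_A^o-\Theta_A^*=S_A^{-1}W_A$, we have $\mu\ge\rho-\|W\|/C_1=\rho\{1-o_p(1)\}$. By (B′) and $\alpha/n\to0$, it follows that $\mu^2/\gamma_n\to\infty$ in probability.

(c) Each $z_j$ has the form $\sum_it_ie_i$ with non-random $t_i$ and $\sum_it_i^2\le C_2/n$. Lemma A.2 and (K) give

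$$E[\zeta^m]\le\sum_jE[\|z_j\|^m]=O(k(p/n)^{m/2}).$$

Thus $\zeta^2=O_p(k^{2/m}p/n)=o_p(\gamma_n)$.

(d) We have $nL(\Theta^o)=\sum_i\|e_i\|^2-\|P_A\mathcal E\Sigma^{1/2}\|^2$. The subtracted term has mean $k_0\operatorname{tr}(\Sigma)=o(n\operatorname{tr}(\Sigma))$. The variables $\xi_i=\|e_i\|^2/\operatorname{tr}(\Sigma)$ have mean one and satisfy $E[\xi_i^{m/2}]=O(1)$. Truncation at $M=n^{1/4}$ gives

$$E\Big[\Big|\frac1n\sum_i\xi_i-1\Big|\Big]\le Mn^{-1/2}+2M^{1-m/2}E[\xi_1^{m/2}]\to0.$$

Together with (a), this shows that $\alpha\hat L/n=\gamma_n\{1+o_p(1)\}$.

By (a)–(d), with probability tending to one, $\hat A=A$, the coefficients of $u$ and $v$ in (9) both exceed $\gamma_n/3$, and $\hat L-L(\Theta^o)<\gamma_n/6$. Since $u+v\ge1$ and $0<\{1-\#(J)/n\}^\alpha\le1$, on this event

$$\mathrm{EGCV}(\Theta)\ge\mathrm{EGCV}(\hat\Theta)+\gamma_n/6$$

simultaneously for all $\Theta$ with $\operatorname{supp}(\Theta)\ne A$. $\square$
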